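\documentclass{amsart}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newtheorem{mainthm}{Theorem}
\renewcommand{\themainthm}{\Alph{mainthm}}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\seg}{\underline}
\newcommand{\dd}{\mathrm{d}}

\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sgn}{sgn}

\title{Gaussian zonoids and ellipsoids: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of a theorem of Mathis: the Vitale zonoid of a non--degenerate Gaussian vector with arbitrary mean lies between an explicit ellipsoid and the same ellipsoid scaled by $b_\infty=0.910\ldots$ The inner inclusion is one application of Jensen's inequality. The outer inclusion follows from one derivative with respect to the standard deviation and the inequality $u\leq\sinh u$ for $u\geq0$. The ellipsoid and the constant are those of the original theorem.
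\end{abstract}

\maketitle

\section{Introduction}

Averaging the segment $\tfrac12[-X,X]$ over the values of an integrable random vector $X\in\R^m$ produces a convex body $\EE\seg{X}$, the \emph{Vitale zonoid} of $X$, see~\eqref{eq:vitale} below. It is named after Richard A. Vitale, who used it in~\cite{Vitale} to compute expected absolute determinants of random matrices.

When $X$ is a non--degenerate Gaussian vector, $\EE\seg{X}$ is called a \emph{Gaussian zonoid}. It is an ellipsoid if $X$ is centered. L\'eo Mathis proved in~\cite[Theorem~2.10]{Mathis} that it stays close to an ellipsoid whatever the mean of $X$, and deduced estimates for Gaussian determinants and for zero sets of Gaussian random fields. The purpose of this note is to give a simpler proof of his result, which reads as follows. The explicit ellipsoid and constant are given in Theorem~\ref{thm:main}.

\begin{mainthm}[Mathis]\label{thm:intro}
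Every non--degenerate Gaussian vector $X\in\R^m$ admits an ellipsoid $\mathcal{E}$ centered at the origin with
\begin{equation}
    b_\infty\mathcal{E}\subset\EE\seg{X}\subset\mathcal{E},
\end{equation}
where $b_\infty=0.910\ldots$ depends neither on $X$ nor on $m$.
\end{mainthm}

The proof in~\cite{Mathis}, which is the only earlier one we know of, follows a renormalized family of Gaussian zonoids as the mean goes from zero to infinity. It shows that this family decreases, and then identifies its limit. Since both the zonoid and the renormalization vary with the mean, the derivative is delicate. After several substitutions, its sign is obtained from a lemma of Horst Alzer~\cite[Lemma~2.1]{Alzer} on the function $t\erf'(t)/\erf(t)$.

We keep the mean fixed and prove each inclusion directly. Both are statements about $\EE|Y+Z|$, where $Y$ and $Z$ are independent real Gaussian variables and $Z$ is centered. The inner inclusion comes from
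\begin{equation}\label{eq:introlow}
    \EE|Y+Z|\geq\EE\big|\,\EE|Y|+Z\,\big|,
\end{equation}
which is Jensen's inequality applied to $|Y|$. The outer inclusion is
\begin{equation}\label{eq:introup}
    \big(\EE|Y+Z|\big)^2\leq\big(\EE|Y|\big)^2+\big(\EE|Z|\big)^2,
\end{equation}
which follows from the fact that the left hand side grows with the variance of $Z$ no faster than the right hand side. No monotone family, limit body or external inequality for the error function is needed.

The techniques are classical. Moving an absolute value inside by symmetry and then applying Jensen's inequality is the standard way to compare Gaussian and Rademacher averages, see~\cite[Section~4.2]{LT}. Differentiating in the variance is the usual heat flow interpolation. The case of~\eqref{eq:introup} where $Y$ is constant appears in the work of Shamindra Shrotriya and Matey Neykov~\cite[Appendix~A.5]{SN}. The limit body of~\cite{Mathis} has recently been studied by Dmitry Ryabogin and Artem Zvavitch~\cite{RZ}, who show that its polar is a zonoid and determine its Banach--Mazur distance to the ball, and by Yossi Lonke~\cite{Lonke}. We borrow from~\cite{RZ} the convenient normalization of a Gaussian variable by its first absolute moment.

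The complete proof is in Section~\ref{sec:zonoids}. Section~\ref{sec:constant} contains two complements, on which that proof does not depend: the comparison with the limit body, and a check of the decimal value of $b_\infty$.

\section{Gaussian zonoids}\label{sec:zonoids}

\subsection{Convex geometry}
We write $B_m$ for the unit ball of $\R^m$ and $h_K(u):=\max_{v\in K}\langle u,v\rangle$ for the support function of a convex body $K$. We use only the basic facts of~\cite[Section~1.7]{Schneider}. Every sublinear function on $\R^m$ is the support function of a unique convex body, the inclusion $K\subset L$ is equivalent to $h_K\leq h_L$, and we have $h_{K+L}=h_K+h_L$ and $h_{M(K)}=h_K\circ M^t$ for a linear map $M$.

The Vitale zonoid of an integrable random vector $X\in\R^m$ is defined by
\begin{equation}\label{eq:vitale}
    h_{\EE\seg{X}}(u):=\tfrac12\,\EE|\langle u,X\rangle|.
\end{equation}
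In particular $\EE\seg{MX}=M(\EE\seg{X})$ for every linear map $M$.

\subsection{Gaussian vectors and their zonoids}
We keep the notation of~\cite{Mathis}. Let $\xi\in\R^m$ be a standard Gaussian vector, and write points of $\R^m$ as $(x,y)\in\R\times\R^{m-1}$. Recall that $\erf(t):=\frac{2}{\sqrt\pi}\int_0^te^{-r^2}\dd r$.

\begin{definition}
For $s\geq0$ we set $G(s):=\EE\seg{se_1+\xi}$ and $T_s(x,y):=(\lambda(s)x,y)$, where
\begin{equation}
    \lambda(s):=e^{-s^2/2}+\sqrt{\frac{\pi}{2}}\,s\erf\left(\frac{s}{\sqrt2}\right).
\end{equation}
For $x,z\in\R$ with $z\neq0$ we set
\begin{equation}\label{eq:phi}
    \varphi_\infty(x,z):=|z|\,e^{-x^2/(\pi z^2)}+x\erf\left(\frac{x}{\sqrt\pi\,|z|}\right),
\end{equation}
extended continuously by $\varphi_\infty(x,0):=|x|$. Finally, $b_\infty$ is the minimum of $\varphi_\infty$ on the unit circle.
\end{definition}

A non--degenerate Gaussian vector has the law of $A(v+\xi)$ with $A$ invertible and $v\in\R^m$. Rotating $v$ onto the first axis, we see that it has the law of $M(se_1+\xi)$ with $M$ invertible and $s=\|v\|$. Its zonoid is then $M(G(s))$, so it suffices to prove Theorem~\ref{thm:intro} for the bodies $G(s)$.

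From now on, $g$ is a centered Gaussian variable of variance $\pi/2$. Its density is $\pi^{-1}e^{-t^2/\pi}$, and $\EE|g|=1$. The first lemma is the classical formula for the mean of a folded normal variable~\cite{folded}, in the normalization of~\cite[(6)]{RZ}.

\begin{lemma}[Folded normal mean]\label{lem:folded}
We have $\varphi_\infty(a,z)=\EE|a+zg|$ for all $a,z\in\R$. In particular $\varphi_\infty$ is convex, positively homogeneous of degree one and even in each variable. Moreover $\partial_z\varphi_\infty(a,z)=e^{-a^2/(\pi z^2)}$ for $z>0$.
\end{lemma}

\begin{proof}
The case $z=0$ is clear, and by symmetry of $g$ we may assume $z>0$. Put $\varepsilon:=\sgn(a+zg)$. Then $\EE|a+zg|=z\,\EE[\varepsilon g]+a\,\EE\varepsilon$, where
\begin{align*}
    \EE[\varepsilon g]&=\frac2\pi\int_{|a|/z}^\infty te^{-t^2/\pi}\,\dd t=e^{-a^2/(\pi z^2)},\\
    \EE\varepsilon&=\frac2\pi\int_0^{a/z}e^{-t^2/\pi}\,\dd t=\erf\left(\frac{a}{\sqrt\pi\,z}\right).
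\end{align*}
This is~\eqref{eq:phi}. By dominated convergence, $\partial_z\EE|a+zg|=\EE[\varepsilon g]$.
\end{proof}

The second lemma is a reformulation of~\eqref{eq:introup}.

\begin{lemma}[Growth with the variance]\label{lem:variance}
For every $a\in\R$, the function $z\mapsto\varphi_\infty(a,z)^2-z^2$ is non--increasing on $[0,+\infty)$.
\end{lemma}

\begin{proof}
Let $z>0$ and $u:=a^2/(\pi z^2)$. Using $|\erf(t)|\leq2|t|/\sqrt\pi$ in~\eqref{eq:phi}, and then $2u\leq e^u-e^{-u}$, we get
\begin{equation}
    \varphi_\infty(a,z)\leq z\,(e^{-u}+2u)\leq z\,e^{u}.
\end{equation}
Since $\partial_z\varphi_\infty(a,z)=e^{-u}$, the derivative of our function is $2\varphi_\infty(a,z)e^{-u}-2z\leq0$. The endpoint $z=0$ is included by continuity.
\end{proof}

\begin{theorem}[Ellipsoid bounds for $G(s)$]\label{thm:main}
For every $m\geq1$ and $s\geq0$,
\begin{equation}
    b_\infty T_s\left(\frac{1}{\sqrt{2\pi}}B_m\right)\subset G(s)\subset T_s\left(\frac{1}{\sqrt{2\pi}}B_m\right).
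\end{equation}
\end{theorem}

\begin{proof}
Put $c:=\sqrt{\pi/2}\,s$ and $W:=c+g$, so that $\EE|W|=\varphi_\infty(c,1)=\lambda(s)$. Fix $(x,y)\in\R^m$, let $z:=\|y\|$, and let $g'$ be an independent copy of $g$. By~\eqref{eq:vitale},
\begin{equation}\label{eq:H}
    H:=\sqrt{2\pi}\,h_{G(s)}(x,y)=\EE|xW+zg'|.
\end{equation}
The support function of $T_s(B_m)$ at $(x,y)$ is $R:=\sqrt{\lambda(s)^2x^2+z^2}$. We must therefore show that $b_\infty R\leq H\leq R$.

For the lower bound, we condition on $W$. Since $\varphi_\infty(\cdot,z)$ is even and convex, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
    H=\EE\,\varphi_\infty\big(x|W|,z\big)\geq\varphi_\infty\big(\lambda(s)x,z\big)\geq b_\infty R,
\end{equation}
where the last step is the definition of $b_\infty$ together with homogeneity.

For the upper bound, note that $xW+zg'$ has the law of $cx+\sqrt{x^2+z^2}\,g$. Lemma~\ref{lem:variance}, applied between $|x|$ and $\sqrt{x^2+z^2}$, gives
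\begin{equation}
    H^2=\varphi_\infty\big(cx,\sqrt{x^2+z^2}\big)^2\leq\varphi_\infty\big(cx,|x|\big)^2+z^2=\lambda(s)^2x^2+z^2=R^2,
\end{equation}
and the theorem is proved.
\end{proof}

\section{The limit body and the constant}\label{sec:constant}

Let $\widetilde G(s):=\sqrt{2\pi}\,T_s^{-1}(G(s))$, and let $\widetilde G(\infty)$ be the convex body with support function $\varphi_\infty(x,\|y\|)$. This function is sublinear, because it equals $\EE|x+\langle y,\Gamma\rangle|$ for a vector $\Gamma\in\R^{m-1}$ of independent copies of $g$. Besides Theorem~\ref{thm:main}, the applications in~\cite{Mathis} use that $\widetilde G(s)$ contains $\widetilde G(\infty)$ and converges to it. Both facts can be read off the proof above.

\begin{proposition}[Comparison with the limit body]\label{prop:limit}
For every $s\geq0$,
\begin{equation}
    \widetilde G(\infty)\subset\widetilde G(s)\subset\widetilde G(\infty)+\frac{1}{\lambda(s)}B_m.
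\end{equation}
Hence $\widetilde G(s)\to\widetilde G(\infty)$ in the Hausdorff distance as $s\to+\infty$. If $m\geq2$, no constant larger than $b_\infty$ satisfies Theorem~\ref{thm:main} for all $s$.
\end{proposition}

\begin{proof}
We keep the notation of the previous proof and write $\lambda=\lambda(s)$. The first inclusion is the first inequality in~\eqref{eq:jensen}, with $x/\lambda$ in place of $x$. Next, we have $0\leq c=\EE W\leq\lambda$, and the even convex function $\varphi_\infty(\cdot,z)$ is non--decreasing on $[0,+\infty)$. By~\eqref{eq:H} and the triangle inequality,
\begin{equation}
    h_{\widetilde G(s)}(x,y)\leq\varphi_\infty\left(\frac{cx}{\lambda},z\right)+\frac{|x|}{\lambda}\leq\varphi_\infty(x,z)+\frac{|x|}{\lambda},
\end{equation}
which gives the second inclusion. Convergence follows since $\lambda\geq c\to+\infty$. Finally, if $bB_m\subset\widetilde G(s)$ for all $s$, then $bB_m\subset\widetilde G(\infty)$, and for $m\geq2$ this forces $b\leq b_\infty$.
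\end{proof}

\begin{remark}
The argument of~\cite{Mathis} also shows that $s\mapsto\widetilde G(s)$ is decreasing. This intermediate step is not part of the theorem, and we neither use nor reprove it.
\end{remark}

We end by checking the decimal value of the constant. The reader can compare with~\cite[Section~5]{RZ}, where the Banach--Mazur distance from $\widetilde G(\infty)$ to the ball is computed.

\begin{proposition}[Value of the constant]\label{prop:value}
We have $0.910<b_\infty<0.911$.
\end{proposition}

\begin{proof}
Let $p(a):=\varphi_\infty(a,1)$, so that $b_\infty^2$ is the infimum of $p(a)^2/(1+a^2)$ over $a\geq0$. Put $v:=2a^2/\pi$. From~\eqref{eq:phi} we get $p'(a)=\erf(a/\sqrt\pi)$ and $p(a)=e^{-v/2}+ap'(a)$. For $a>0$, the derivative of the quotient therefore has the sign of
\begin{equation}
    (1+a^2)p'(a)-ap(a)=p'(a)-ae^{-v/2}=ae^{-v/2}\left(\frac2\pi S(v)-1\right),
\end{equation}
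where
\begin{equation}
    S(v):=\int_0^1e^{v(1-t^2)/2}\,\dd t=\sum_{k\geq0}\frac{v^k}{1\cdot3\cdots(2k+1)}.
\end{equation}
As $S$ increases from $1$ to $+\infty$, the minimum is attained at the unique $v_*$ with $S(v_*)=\pi/2$. At this point $p(a)=(1+a^2)e^{-v_*/2}$, so that
\begin{equation}
    b_\infty^2=F(v_*),\qquad F(v):=e^{-v}\left(1+\frac{\pi v}{2}\right).
\end{equation}
At $v=1.3$, the first six terms of the series add up to less than $1.57031$, and the others to less than $0.00005$ by comparison with a geometric series of ratio $1/10$. At $v=1.302$, the first five terms already exceed $1.571$. Hence $1.3<v_*<1.302$. Since $F$ is decreasing on $[1,+\infty)$, we conclude that
\[
    0.910^2<0.8282<F(1.302)<b_\infty^2<F(1.3)<0.8291<0.911^2.\qedhere
\]
\end{proof}

\end{document}
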